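# Worst-Case Variance of Unbiased Vector-Jacobian Products under Unknown Downstream Jacobians

Claude

*Autonomous unpublished manuscript*

## Abstract

Bakong, Massoulié, Oyallon and Scaman make backpropagation cheaper by applying one unbiased rank-$r$ sketch to all $B$ gradients of a batch, chosen to minimize the mean per-sample error. The optimizer sees this error only after each sample has passed through its own remaining Jacobians and the batch has been averaged. We study the resulting variance for one sketched edge, in the worst case over per-sample Jacobians of norm at most one.

For every batch of rank above $r$, we prove a lower bound on all unbiased rank-$r$ approximations, and we construct a sketch within a factor 4 of it. This sketch meets the bound exactly for the weight gradient of a linear layer with worst-case inputs. Under our criterion, the spectral sketch of Bakong et al. (with identity local Jacobian) can be improved by a factor arbitrarily close to $B-1$ on some batches, and never by more than $B$. Their heuristic $\ell_1$ score, with independent sampling, is exactly minimax among diagonal masks of a given expected size. The main tool is a random projection with prescribed mean whose covariance is dominated by a Kronecker product, with the best uniform constant.

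## 1 Introduction

A backward pass sends a batch of gradients $g_1,\dots,g_B\in\mathbb R^n$ through a sequence of vector-Jacobian products (VJPs). Bakong et al. (2026), hereafter BMOS, replace each $g_b$ by $Rg_b$, where $R$ is a random matrix of rank at most $r$ with mean $I$. They find the sketch of least per-sample distortion, which they call the rank-constraint sketch (RCS).

Two of their experimental findings fall outside this theory. RCS does not consistently beat simpler methods, and they conjecture that this is because it ignores the subsequent layers. Also, a mask that samples coordinates by their $\ell_1$ norm over the batch performs well, although it was introduced only as a cheap proxy.

This paper determines how far their sketches can be improved once subsequent layers are counted, in the worst case over those layers. Since $R$ is shared, the errors $(R-I)g_b$ are dependent. Later layers may keep them orthogonal, so that averaging divides the variance by $B$. They may also align them, so that averaging removes nothing. The distortion is the same in both cases.

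Concretely, let $A_b$ be the linear map from the sketched edge to the parameter gradient of sample $b$. We minimize

$$
\sup_{\|A_b\|\le1}\ \mathbb E\Big\|\frac1B\sum_b A_b(R-I)g_b\Big\|^2 .
$$

When the $g_b$ span $\mathbb R^n$ and $r<n$, the answer is governed by the convex program

$$
v_r=\min_{P\in\mathcal P_r}\ \frac{\big(\frac1B\sum_b\|(I-P)g_b\|\big)^2}{\operatorname{Tr}(P-P^2)} . \tag{1}
$$

Here $\mathcal P_r$ is the set of symmetric matrices with $0\preceq P\preceq I$, $\operatorname{Tr}P=r$ and $P^2\ne P$.

**Contributions.**

**(1)** We prove that every unbiased rank-$r$ approximation has worst-case variance at least $v_r$, and we construct a sketch with worst-case variance at most $4v_r$. The factor 4 improves to $2+o(1)$ when the denominator at the optimum of (1) is large. For shared sketches this 2 cannot be lowered.

**(2)** We show that RCS with identity local Jacobian is always within a factor $B$ of the optimum, and can lose almost $B-1$. On the example, rounding the same probabilities differently recovers all but a constant factor, without changing the distortion.

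**(3)** We prove that independent sampling with the $\ell_1$ score is exactly minimax among diagonal masks of expected size at most $r$.

**(4)** We give a least-squares problem on which every unbiased rank-$r$ approximation leaves gradient variance at least $1/r-1/n$ at the minimizer, whatever the batch size.

Each lower bound is witnessed by one fixed choice of Jacobians, so it also applies to a sketch that is told those Jacobians. Earlier work is reviewed in Section 7.

## 2 Variance of a Shared Sketch

### 2.1 From Local Errors to the Parameter Gradient

Let $\sigma^2$ be the minibatch variance of SGD, $V$ the variance added by sketching, and $\rho(V)$ the cost of a step. The criterion of BMOS for a net gain is

$$
\rho(V)(\sigma^2+V)\le\rho(0)\sigma^2 . \tag{2}
$$

To express $V$, fix the batch and number the sketches $R_1,\dots,R_K$ in the order of the backward pass. Each has conditional mean $I$ given the earlier ones. Let $h_k$ be the parameter gradient obtained when only the first $k$ sketches are applied. By linearity of backpropagation,

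$$
h_k-h_{k-1}=\frac1B\sum_b A_{k,b}(R_k-I)g_{k,b}.
$$

Here $g_{k,b}$ is the signal entering sketch $k$, and $A_{k,b}$ is the exact linear map from there to the parameter gradient. These increments are martingale differences, so

$$
V=\sum_k\mathbb E\Big\|\frac1B\sum_b A_{k,b}(R_k-I)g_{k,b}\Big\|^2 . \tag{3}
$$

This is an unrolled form of Proposition 2.2 of BMOS. We study one term of (3), conditionally on the earlier sketches.

### 2.2 The Worst-Case Criterion

Fix $G=[g_1\cdots g_B]$ and an integer $1\le r<n$. We assume that the $g_b$ span $\mathbb R^n$; otherwise, replace $\mathbb R^n$ by their span. For a linear map, $\|\cdot\|$ is the operator norm. Matrix-valued gradients carry the Frobenius norm.

- A *rank-$r$ estimator* is a random matrix $\widehat G$ of rank at most $r$ with mean $G$.
- A *sketch* is the special case $\widehat G=RG$, with $\mathbb ER=I$ and $\operatorname{rank}R\le r$.
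- A *mask* is a random diagonal $R$ with $\mathbb ER=I$ and expected rank at most $r$, as in Lemma 3.4 of BMOS.

We compare three quantities:

$$
\begin{aligned}
\mathcal L(\widehat G)&=\frac1B\sum_b\mathbb E\|\widehat g_b-g_b\|^2,\\
\mathcal V(\widehat G)&=\sup_{\|A_b\|\le1}\mathbb E\Big\|\frac1B\sum_bA_b(\widehat g_b-g_b)\Big\|^2,\\
\mathcal W(\widehat G)&=\sup_{\|x_b\|\le1}\mathbb E\Big\|\frac1B\sum_b(\widehat g_b-g_b)x_b^\top\Big\|_F^2 .
\end{aligned}
$$

The suprema range over deterministic $A_b\in\mathbb R^{m\times n}$ and $x_b\in\mathbb R^m$, for all $m$. We write $\mathcal V(R)$ for $\mathcal V(RG)$, and likewise for $\mathcal L$ and $\mathcal W$.

The first quantity is the distortion of BMOS with local Jacobian $J=I$. The second is the best bound on a term of (3) that uses only $\|A_b\|\le1$. The third restricts it to the weight gradient of a linear layer with inputs $x_b$. To treat a shared local Jacobian $J$ as known, replace $G$ by $JG$.

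For every estimator,

$$
\mathcal L/B\ \le\ \mathcal W\ \le\ \mathcal V\ \le\ \mathcal L . \tag{4}
$$

The first inequality follows by taking orthonormal $x_b$. The second holds because $u\mapsto ux_b^\top$ has norm at most one. The third is Jensen's inequality.

## 3 Optimal Sketches for Unknown Jacobians

**Random Projections with a Prescribed Mean.** RCS draws a random subset of singular directions. Its randomness therefore lives on the $n$ diagonal entries of a matrix, where later layers can align it. The following general result spreads the same total variance over the off-diagonal entries. Put

$$
\kappa(s)=\min\{4,\ 2+6/\sqrt s\}.
$$

**Lemma 3.1 (Rounding with Kronecker covariance).** *Let $P\in\mathcal P_r$, $D=P-P^2$ and $s=\operatorname{Tr}D$. There is a random orthogonal projection $\Pi$ of rank $r$ with $\mathbb E\Pi=P$ such that, for all $Y\in\mathbb R^{n\times n}$,*

$$
\operatorname{Var}\langle Y,\Pi\rangle\le\frac{\kappa(s)}{s}\,\|D^{1/2}YD^{1/2}\|_F^2 . \tag{5}
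$$

*No constant below 4 can replace $\kappa(s)$ for all $n$, $r$ and $P$.*

The proof is in the Appendix. It merges fractional eigendirections two at a time while keeping the diagonal fixed. The pair is drawn so that a potential attached to each off-diagonal entry is a supermartingale.

In an eigenbasis of $P$, the resulting $\Pi$ is a coordinate projection conjugated by signs and at most $n-1$ plane rotations. Applying it in that basis takes $O(n)$ operations per vector.

**From Projections to Sketches.** For positive definite $P\in\mathcal P_r$, set $Q=P^{-1}-I$ and define the *rotated sketch*

$$
R_P=\Pi P^{-1},
$$

with $\Pi$ from Lemma 3.1. It has rank $r$ and mean $I$.

**Proposition 3.2.** *The rotated sketch satisfies*

$$
\mathcal W(R_P)=\sup_{\|x_b\|\le1}\Big\|\frac1B\sum_bQ^{1/2}g_bx_b^\top\Big\|_F^2,
\qquad
\mathcal V(R_P)\le\kappa(s)\,\mathcal W(R_P).
$$

*Proof.* Any random orthogonal projection with mean $P$ has $\mathbb E(\Pi-P)^2=D$. Since $R_P-I=(\Pi-P)P^{-1}$,

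$$
\mathbb E\,(R_P-I)^\top(R_P-I)=P^{-1}DP^{-1}=Q. \tag{6}
$$

This gives the formula for $\mathcal W$.

Now fix maps $A_b$ of norm at most one. Coordinate $k$ of the error is $\langle Y_k,\Pi-P\rangle$, where

$$
Y_k=\frac1B\sum_b(A_b^\top e_k)(P^{-1}g_b)^\top .
$$

Let $x_b$ be the concatenation over $k$ of the vectors $s^{-1/2}D^{1/2}A_b^\top e_k$. Then $\|x_b\|^2=\operatorname{Tr}(A_bDA_b^\top)/s\le1$. Summing (5) over $k$ and using $D^{1/2}P^{-1}=Q^{1/2}$ gives

$$
\sum_k\operatorname{Var}\langle Y_k,\Pi\rangle\le\kappa(s)\Big\|\frac1B\sum_bx_b(Q^{1/2}g_b)^\top\Big\|_F^2\le\kappa(s)\,\mathcal W(R_P).\qquad\square
$$

**The Lower Bound and Its Attainment.** It remains to choose $P$.

**Theorem 3.3.** *Let $G$ have rank $n>r$. Program (1) has a unique minimizer $P_\star$, which is positive definite. Let $s_\star=\operatorname{Tr}(P_\star-P_\star^2)$.*

*(i) (Lower bound.) There are $x_1,\dots,x_B$ in the unit ball of $\mathbb R^n$, depending only on $G$ and $r$, such that every $\widehat G$ with mean $G$ and expected rank at most $r$ satisfies*

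$$
\mathbb E\Big\|\frac1B\sum_b(\widehat g_b-g_b)x_b^\top\Big\|_F^2\ge v_r .
$$

*In particular, $\mathcal V(\widehat G)\ge\mathcal W(\widehat G)\ge v_r$.*

*(ii) (Attainment.) $\mathcal W(R_{P_\star})=v_r$ and $\mathcal V(R_{P_\star})\le\kappa(s_\star)\,v_r\le4v_r$.*

*Sketch of proof.* An unbiased rank-$r$ approximation of a square matrix $M$ has variance at least $(\operatorname{Tr}M)^2/r-\|M\|_F^2$. Choose the inputs to maximize this quantity for $M=\frac1B\sum_bg_bx_b^\top$. The optimality conditions force $M$ to be a multiple of a matrix $P_\star\in\mathcal P_r$. They also bound the supremum in Proposition 3.2 by the same value. The Appendix gives the full proof. $\square$

**Diagonal Sketches.** For masks, the minimax value can be computed exactly. Let $\ell_j=\frac1B\sum_b|g_b(j)|$, which is positive, and put

$$
m_r=\min\Big\{\sum_j\Big(\frac1{p_j}-1\Big)\ell_j^2\ :\ p\in(0,1]^n,\ \sum_jp_j\le r\Big\}. \tag{7}
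$$

The minimizing $p$ is the vector of probabilities used by the $\ell_1$ method of BMOS (their Algorithm 6).

**Theorem 3.4 (The $\ell_1$ score is minimax).** *Every mask, with any correlations and rescaling, has $\mathcal V(R)\ge m_r$. Equality holds for $R=\operatorname{diag}(z_j/p_j)$, where $p$ solves (7) and the $z_j$ are independent Bernoulli$(p_j)$ variables.*

*Proof.* Take $A_b=\operatorname{diag}(\operatorname{sign}g_b)$. Coordinate $j$ of the error is then $(R_{jj}-1)\ell_j$. Put $p_j=\mathbb P(R_{jj}\ne0)$, so that $\sum_jp_j\le r$. Cauchy–Schwarz gives $\mathbb ER_{jj}^2\ge1/p_j$, which proves the lower bound.

For arbitrary $A_b$ of norm at most one, the error is $\sum_j(R_{jj}-1)T_j$, where $T_j=\frac1B\sum_bg_b(j)A_be_j$ has norm at most $\ell_j$. Under independence its variance is $\sum_j(1/p_j-1)\|T_j\|^2\le m_r$. $\square$

The Jacobians in this lower bound occur in a simple network. They are the derivatives of the activations $|\theta+g_b|$ with respect to the bias $\theta$ at $\theta=0$. A squared loss with suitable targets produces the output gradients $g_b$.

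## 4 Comparison with Existing Strategies

Let $\sigma_i^2$ be the eigenvalues of $\Gamma=GG^\top/B$. Let $p\in(0,1]^n$ minimize $\sum_i\sigma_i^2/p_i$ subject to $\sum_ip_i=r$, and put $P_\Gamma=\operatorname{diag}(p)$ in an eigenbasis of $\Gamma$.

For $J=I$, RCS is $R_{\rm RCS}=\operatorname{diag}(z_i/p_i)$ in this basis, where the $z_i$ are Bernoulli$(p_i)$ variables summing to $r$. By Lemma 3.1 of BMOS applied to $G$, it minimizes $\mathcal L$ among all rank-$r$ estimators.

### 4.1 First Loss: the Rounding

**Proposition 4.1.** *For every batch, $\mathcal V(R_{\rm RCS})\le Bv_r$. The rotated sketch with the same probabilities satisfies*

$$
\mathcal L(R_{P_\Gamma})=\mathcal L(R_{\rm RCS})=\sum_i\sigma_i^2\Big(\frac1{p_i}-1\Big),
\qquad
\mathcal V(R_{P_\Gamma})\le4\max_i\sigma_i^2\Big(\frac1{p_i}-1\Big).
$$

*Proof.* By (4) and Theorem 3.3,

$$
\mathcal V(R_{\rm RCS})\le\mathcal L(R_{\rm RCS})\le\mathcal L(R_{P_\star})\le B\,\mathcal W(R_{P_\star})=Bv_r .
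$$

Identity (6) holds for both $R_{\rm RCS}$ and $R_{P_\Gamma}$, so both have distortion $\operatorname{Tr}(Q\Gamma)$. The matrix with rows $x_b^\top$ has squared Frobenius norm at most $B$. Hence $\mathcal W(R_{P_\Gamma})\le\|Q^{1/2}G\|^2/B=\|Q\Gamma\|$, and Proposition 3.2 concludes. $\square$

The rotation thus keeps the optimal distortion and replaces a sum by a maximum. The next example shows that RCS can pay the whole sum.

**Proposition 4.2.** *Let $B=n$ be a power of two, $1\le r<n$ and $0<\varepsilon<1$. There is a batch on which RCS and every mask have*

$$
\mathcal V\ge(1-\varepsilon)^2(n/r-1),
$$

*whereas some sketch has $\mathcal V\le(n/r-1)/(B-1)$.*

*Proof.* Let $H$ be a Hadamard matrix and $G=\operatorname{diag}(\lambda)H/\sqrt n$, with distinct $\lambda_j\in(1-\varepsilon,1]$. Then $\Gamma=\operatorname{diag}(\lambda_j^2/n)$ has simple eigenvalues, so RCS is a mask. Since $\ell_j=\lambda_j/\sqrt n$ and $\sum_j1/p_j\ge n^2/r$, Theorem 3.4 gives the first bound.

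For the second bound, let $z$ be the indicator of a uniform $r$-subset of the samples, and take $R=\frac nrG\operatorname{diag}(z)G^{-1}$. The covariance of $\frac nrz$ has operator norm $(n/r-1)\frac n{n-1}$. Since $\|A_bg_b\|\le1$, the variance is at most this norm times $n/B^2$. $\square$

On this batch, the bound of Proposition 4.1 for the rotated sketch tends to $4(n/r-1)/B$ as $\varepsilon\to0$.

### 4.2 Second Loss: the Probabilities

Better rounding does not remove the need for (1). Take $n=2$, $r=1$, $B\ge3$, $g_1=e_1$ and $g_2=\dots=g_B=e_2$. With $k=B-1$, the matrix $P_\Gamma$ gives $Q=\operatorname{diag}(\sqrt k,1/\sqrt k)$. By (6), every random orthogonal projection $\Pi$ with mean $P_\Gamma$ has

$$
\mathcal W(\Pi P_\Gamma^{-1})=\frac{\sqrt k+k^{3/2}}{B^2}=\frac{\sqrt k}{B}.
$$

Substituting $P=\operatorname{diag}(1,k)/B$ in (1) gives $v_1\le2k/B^2$. The spectral probabilities therefore miss $v_1$ by a factor of at least $\sqrt B/2$.

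### 4.3 Masks of Fixed Size

The experiments of BMOS use systematic sampling (their Algorithm 2) by default. This can cost a factor $r$ relative to Theorem 3.4.

Take $G=I_n$ with $n=kr$ and $k\ge2$, so that $m_r=(k-1)/n$. Systematic sampling keeps one residue class modulo $k$. Let $A_bu=u(b)f_{b\bmod k}$, with orthonormal $f_0,\dots,f_{k-1}$. The squared error is always $(r/n)^2k(k-1)=r\,m_r$.

Pivotal sampling limits the loss to 2. It draws exactly $r$ coordinates with prescribed marginals and pairwise nonpositive covariances (Deville and Tillé, 1998; Srinivasan, 2001). The covariance matrix $C$ of its indicators has zero row sums, so $C\preceq2\operatorname{diag}(C)$ by diagonal dominance. The proof of Theorem 3.4 then gives $\mathcal V\le2m_r$.

## 5 Analysis of Isotropic Batches

For isotropic gradients the lower bound is explicit, and it does not decrease with $B$.

**Proposition 5.1.** *If all $\|g_b\|=1$ and $\Gamma=I/n$, then $P_\star=\frac rnI$ and $v_r=\frac1r-\frac1n$. If the batch consists of all vectors in $\{\pm n^{-1/2}\}^n$, every sketch satisfies*

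$$
\mathcal V(R)\ge2(1-2/n)^2\,v_r .
$$

The proof is in the Appendix. On the second batch $s_\star=r(n-r)/n$, so the optimum over sketches is $(2+o(1))v_r$ as $\min(r,n-r)\to\infty$. On an orthonormal batch, the sampling sketch of Proposition 4.2 achieves $\frac n{n-1}v_r$. Both asymptotic constants in Theorem 3.3, namely 1 and 2, are therefore sharp.

This noise floor can persist where the true gradient vanishes.

**Proposition 5.2.** *Let $x$ be uniform on the unit sphere of $\mathbb R^n$. Consider SGD on $\frac12\mathbb E\|\theta x+x\|^2$ over matrices $\theta$ of trace zero, with $B$ independent samples per step. Replace the output gradients by any rank-$r$ estimator, unbiased given the batch. At the minimizer $\theta=0$,*

$$
\sigma^2=\frac{1-1/n}B,\qquad \sigma^2+V\ge\frac1r-\frac1n .
$$

*Thus, for $r\le n/2$, criterion (2) requires $B\le2r\,\rho(0)/\rho(V)$.*

*Proof.* The objective equals $(\|\theta\|_F^2+n)/(2n)$, so its minimizer is $0$. There $g_b=x_b$, and one sample has gradient $xx^\top-I/n$, of squared norm $1-1/n$. This gives $\sigma^2$.

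The sketched gradient is the traceless part of $\widehat M=\frac1B\sum_b\widehat g_bx_b^\top$. Since $\widehat M$ has rank at most $r$, this part has squared norm

$$
\|\widehat M\|_F^2-(\operatorname{Tr}\widehat M)^2/n\ \ge\ (1/r-1/n)(\operatorname{Tr}\widehat M)^2 .
$$

Take expectations and use $\mathbb E\operatorname{Tr}\widehat M=1$. For $r\le n/2$ it follows that $(\sigma^2+V)/\sigma^2\ge B/(2r)$. $\square$

## 6 Conclusion & Future Work

For one sketched edge with worst-case downstream Jacobians, program (1) determines the least variance on each batch up to a factor 4. For weight gradients it determines it exactly. By this measure, minimizing per-sample distortion can lose a factor of order $B$, through the effect of later layers that BMOS suspected. Their $\ell_1$ probabilities cannot be improved within the class of masks.

These results do not show that trained networks are close to the worst case, and we report no experiments. Solving (1) at each step may cost more than the exact VJP. The cheapest variant to test is the rotation applied to existing diagonal probabilities, which needs no eigendecomposition. The best uniform constant in Theorem 3.3(ii) lies between 2 and 4 and remains open.

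## 7 Related Work

**Unbiased Low-Rank Approximation.** The Frobenius-optimal approximation is due to Benzing et al. (2019), Barnes et al. (2025) and BMOS. ATOMO (Wang et al., 2018) samples singular components under an expected budget. The device of conjugating a projection with prescribed diagonal by random signs appears in Benzing et al. The new part of Lemma 3.1 is its simultaneous control of all off-diagonal variances.

Li et al. (2026) optimize trace criteria for positive semidefinite sketches. Liu (2026) characterizes the achievable bounds on $\mathbb E[R^\top R]$, and gives two Frobenius-optimal laws that behave differently when iterated. That second moment determines $\mathcal L$ and $\mathcal W$. Propositions 4.1 and 4.2 show that it leaves $\mathcal V$ undetermined by a factor of order $B$.

**Randomized Differentiation.** Oktay et al. (2021) inject random matrices into reverse-mode differentiation and observe that the variance can grow exponentially with depth. The effect studied here is dependence across samples, which is already present with one sketch.

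**Sampling Designs.** Building a matrix with prescribed diagonal and spectrum by plane rotations is classical (Chan and Li, 1983). Loonis and Mary (2019) use projections with prescribed diagonal for determinantal sampling. Our merge is a matrix analogue of the pivotal step of Deville and Tillé (1998). The expression $d_id_j/s$ in our entrywise bound (10) is, up to sign, Hájek's (1964) asymptotic covariance for rejective sampling. Wang and Li (2026) prove sharp covariance bounds, valid for all downstream responses, for sparse approximations of a probability vector.

**Robust Subspace Fitting.** The sum of norms in (1), over the same matrix constraints, is the REAPER objective of Lerman et al. (2015). Here it arises, together with its denominator, as the dual of a variance lower bound.

## A Proofs

### A.1 Proofs of Section 3

#### Proof of Lemma 3.1

Work in an orthonormal basis in which $P=\operatorname{diag}(p)$.

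**State.** We maintain a matrix

$$
X=\Pi_0+\sum_\alpha c_\alpha u_\alpha u_\alpha^\top .
$$

Each *block* $\alpha$ consists of an index set $I_\alpha$, a unit vector $u_\alpha$ supported on $I_\alpha$, and a weight $c_\alpha\in(0,1)$. The index sets are disjoint, and $\Pi_0$ is an orthogonal projection that annihilates every $u_\alpha$. Initially $X=P$, with a singleton block for each $p_i\in(0,1)$.

Put $\delta_\alpha=c_\alpha(1-c_\alpha)\le1/4$. During the process, $d_i$ and $s$ denote the current values

$$
d_i=(X-X^2)_{ii}=\delta_\alpha u_\alpha(i)^2\quad(i\in I_\alpha),\qquad s=\operatorname{Tr}(X-X^2)=\sum_\alpha\delta_\alpha .
$$

**Merging.** To merge $\alpha$ and $\beta$, let

$$
t=t_{\alpha\beta}=\min\{c_\alpha c_\beta,\ (1-c_\alpha)(1-c_\beta)\},
$$

and add $\sqrt t\,(u_\alpha u_\beta^\top+u_\beta u_\alpha^\top)$ to $X$. This changes only entries in $I_\alpha\times I_\beta$ and their transposes, so the diagonal stays equal to $p$.

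On the plane of $u_\alpha,u_\beta$, the new matrix is

$$
N=\begin{pmatrix}c_\alpha&\sqrt t\\ \sqrt t&c_\beta\end{pmatrix}.
$$

Its eigenvalues are $0$ and $c_\alpha+c_\beta$ if $c_\alpha+c_\beta\le1$. Otherwise they are $1$ and $c_\alpha+c_\beta-1$. Remove the two blocks. An eigenvector with eigenvalue 1 joins the range of $\Pi_0$. An eigenvector with eigenvalue in $(0,1)$, of which there is at most one, forms a new block on $I_\alpha\cup I_\beta$.

The matrix $N-N^2\succeq0$ has diagonal $(\delta_\alpha-t,\delta_\beta-t)$. Hence $0<t\le\min(\delta_\alpha,\delta_\beta)$. With primes denoting new values,

$$
d_i'=d_i(1-t/\delta_\alpha)\quad(i\in I_\alpha),\qquad s'=s_{\alpha\beta}:=s-2t. \tag{8}
$$

The analogous formula holds on $I_\beta$, and the other $d_i$ are unchanged.

**Choice of the pair.** Since $\operatorname{Tr}X=r$ is an integer, there is never exactly one block. If there are two, merge them. If there are at least three, draw an unordered pair with probability proportional to

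$$
w_{\alpha\beta}=\delta_\alpha\delta_\beta\,s_{\alpha\beta}/t_{\alpha\beta}>0
$$

from the following candidates:

- if $s>9$, all pairs;
- if $s\le9$, the pairs containing one designated block of smallest $\delta$.

After at most $n-1$ merges no block remains. Then $X$ is an orthogonal projection of rank $r$ with diagonal $p$.

**The potential.** Fix $i\ne j$. Let $\varphi=d_id_j/s$ if $i$ and $j$ lie in two distinct blocks, and $\varphi=0$ otherwise. Put $\gamma(s)=\min\{1,3/\sqrt s\}$, with $\gamma(0)=1$. We claim that

$$
\Psi=X_{ij}^2+(1+\gamma(s))\,\varphi
$$

is a supermartingale.

Once $i$ and $j$ do not lie in two distinct blocks, they never do again, and $\Psi$ is constant. So suppose that they lie in blocks 1 and 2. These blocks have not been merged, so $X_{ij}=0$. Merging them gives $\varphi'=0$ and

$$
(X'_{ij})^2=t_{12}\,u_1(i)^2u_2(j)^2=\frac{t_{12}\,s}{\delta_1\delta_2}\,\varphi .
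$$

If they are the only blocks, then $c_1+c_2=1$ and $t_{12}=\delta_1=\delta_2=s/2$. Hence $\Psi'=2\varphi=\Psi$.

Otherwise put $T=s-\delta_1-\delta_2$. For $\alpha,\beta\notin\{1,2\}$ and $a\in\{1,2\}$, equation (8) gives the weighted effect of each possible merge:

$$
\begin{aligned}
w_{\alpha\beta}(\varphi'-\varphi)&=2\varphi\,\delta_\alpha\delta_\beta,\\
w_{a\beta}(\varphi'-\varphi)&=-\varphi\,\delta_\beta(s-2\delta_a),\\
w_{12}(\varphi'-\varphi)&=-\varphi\,\delta_1\delta_2s_{12}/t_{12},\qquad w_{12}(X'_{ij})^2=\varphi\,s\,s_{12}.
\end{aligned}\tag{9}
$$

We must show that $\Delta=\sum w\,(\Psi'-\Psi)\le0$, where the sum is over the candidate pairs. If $s\le9$, then $\gamma=1$ both before and after the merge.

*Case 1: $s\le9$, and the designated block $\alpha$ is neither 1 nor 2.* By (9),

$$
\Delta=2\varphi\delta_\alpha\big[2(T-\delta_\alpha)-(s-2\delta_1)-(s-2\delta_2)\big]=-4\varphi\delta_\alpha^2\le0 .
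$$

*Case 2: $s\le9$, and the designated block is 1 (or, symmetrically, 2).* Let $y=t_{12}/\delta_1\in(0,1]$. By (9),

$$
\Delta=\varphi\,s_{12}\Big[s-2\Big(\frac{\delta_2}y+\frac{T(s-2\delta_1)}{s_{12}}\Big)\Big].
$$

We have $\delta_2\ge\delta_1$, $T\le s_{12}$ and $s-2\delta_1=s_{12}-2\delta_1(1-y)$. Therefore

$$
\frac{\delta_2}y\ge\delta_2+\delta_1\Big(\frac1y-1\Big),\qquad \frac{T(s-2\delta_1)}{s_{12}}\ge T-2\delta_1(1-y).
$$

The sum of the right-hand sides is $s+\delta_1(1/y+2y-4)$. This is at least $s-\frac32\delta_1$, because $1/y+2y\ge2\sqrt2$. There are at least three blocks and $\delta_1$ is the smallest, so $s\ge3\delta_1$. The sum is thus at least $s/2$, and $\Delta\le0$.

*Case 3: $s>9$.* Write $\gamma=3/\sqrt s<1$ and decompose

$$
\Delta=\varphi\,s\,s_{12}+(1+\gamma)\sum w(\varphi'-\varphi)+\sum w\,\varphi'\,(\gamma(s')-\gamma).
$$

The first term is at most $\varphi s^2$. For the second, (9) and $T\ge s-\frac12$ give

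$$
\sum w(\varphi'-\varphi)\le\varphi T^2-2\varphi T^2\le-\varphi s^2(1-\gamma^2/9).
$$

For the third, use $\varphi'\le\varphi s/s'$ and

$$
0\le\gamma(s')-\gamma\le 3t/(s')^{3/2},\qquad s'\ge\tfrac{17}{18}s .
$$

The products $\delta_\alpha\delta_\beta$ over unordered pairs sum to at most $s^2/2$. The third term is therefore at most $\frac12(18/17)^{3/2}\gamma\varphi s^2\le\frac23\gamma\varphi s^2$. Altogether,

$$
\Delta\le\varphi s^2\Big[1+\frac{2\gamma}3-(1+\gamma)\Big(1-\frac{\gamma^2}9\Big)\Big]=\varphi s^2\gamma\Big[\frac{\gamma(1+\gamma)}9-\frac13\Big]\le0 .
$$

**The covariance bound.** The claim is proved. With $d_i$ and $s$ back at their initial values, the final projection satisfies

$$
\mathbb EX_{ij}^2\le(1+\gamma(s))\,\frac{d_id_j}s=\frac{\kappa(s)}2\,\frac{d_id_j}s\qquad(i\ne j). \tag{10}
$$

Let $\Pi=\Xi X\Xi$, where $\Xi$ is diagonal with independent uniform signs. Then $\mathbb E\Pi=P$, the diagonal of $\Pi$ is deterministic, and the entries above the diagonal are uncorrelated. Hence

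$$
\operatorname{Var}\langle Y,\Pi\rangle=\sum_{i<j}(Y_{ij}+Y_{ji})^2\,\mathbb EX_{ij}^2\le\frac{\kappa(s)}s\sum_{i\ne j}d_id_jY_{ij}^2,
$$

which proves (5).

**Sharpness of 4.** Take $r=1$ and $P=\operatorname{diag}(1-\varepsilon,\varepsilon/k,\dots,\varepsilon/k)$ in dimension $k+1$. Let $d$ be the common value of $d_j$ for $j>1$. Suppose that a random rank-one orthogonal projection with mean $P$ satisfies (5) with constant $C$.

Testing $Y=e_1e_j^\top+e_je_1^\top$ gives $\mathbb E\Pi_{1j}^2\le Cd_1d/(2s)$. Testing $Y=I-e_1e_1^\top$ gives $\operatorname{Var}\Pi_{11}\le Ckd^2/s$. Since $\Pi^2=\Pi$,

$$
d_1=\operatorname{Var}\Pi_{11}+\sum_{j>1}\mathbb E\Pi_{1j}^2\le\frac{Ckd}s\Big(d+\frac{d_1}2\Big).
$$

As $k\to\infty$, we have $d\to0$ and $kd/s\to1/(2-\varepsilon)$. A uniform constant must therefore satisfy $C\ge4-2\varepsilon$ for every $\varepsilon\in(0,1)$. $\square$

#### Proof of Theorem 3.3

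Write $\mu(P)=\frac1B\sum_b\|(I-P)g_b\|$ and $s(P)=\operatorname{Tr}(P-P^2)$. On $\mathcal P_r$, the first function is convex and nonnegative, and the second is concave and positive. So (1) is a convex program. Define

$$
\mathcal Z=\Big\{\frac1B\sum_bg_bx_b^\top:\ x_b\in\mathbb R^n,\ \|x_b\|\le1\Big\},\qquad F(M)=\frac{(\operatorname{Tr}M)^2}r-\|M\|_F^2 .
$$

The set $\mathcal Z$ is compact, convex and symmetric about zero. It contains a positive multiple of $I$, because $G$ has rank $n$. Since $r<n$, the maximum of $F$ on $\mathcal Z$ is positive.

Fix a maximizer $M=\frac1B\sum_bg_bx_b^\top$ with positive trace. Put $\tau=\operatorname{Tr}M/r$ and $P=M/\tau$, so that $\operatorname{Tr}P=r$.

**Structure of the maximizer.** We have $\nabla F(M)=2\tau(I-P)$. By first-order optimality, $M$ maximizes over $\mathcal Z$ the linear function

$$
\langle I-P,\,\cdot\,\rangle,\qquad\text{whose value at }M\text{ is }\ \frac1B\sum_b\langle(I-P)^\top g_b,x_b\rangle .
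$$

The $x_b$ can be varied separately. Thus, with $a_b=\|(I-P)^\top g_b\|$, we have $(I-P)^\top g_b=a_bx_b$, and $\|x_b\|=1$ whenever $a_b>0$. Multiplying by $x_b^\top$ and averaging gives

$$
\tau(P-P^\top P)=\frac1B\sum_ba_bx_bx_b^\top . \tag{11}
$$

The right-hand side is symmetric and positive semidefinite. Hence $P$ is symmetric and $D=P-P^2\succeq0$, which means $0\preceq P\preceq I$.

Taking traces in (11) gives $\mu(P)=\tau s(P)$. Also $F(M)=\tau^2s(P)$, which is positive. Therefore $P\in\mathcal P_r$ and

$$
F(M)=\tau\mu(P)=\mu(P)^2/s(P). \tag{12}
$$

Suppose that $Pu=0$. Then (11) gives $a_b\langle x_b,u\rangle=0$ for all $b$, so $\langle g_b,u\rangle=\langle(I-P)g_b,u\rangle=0$. The $g_b$ span $\mathbb R^n$, so $u=0$. Hence $P$ is positive definite.

**Optimality in (1).** For any $P'\in\mathcal P_r$ we have $\langle I-P',M\rangle\le\mu(P')$. It follows that

$$
\begin{aligned}
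F(M)&=2\tau\langle I-P',M\rangle-\tau^2s(P')-\|M-\tau P'\|_F^2\\
&\le\frac{\mu(P')^2}{s(P')}-\tau^2\|P-P'\|_F^2 .
\end{aligned}\tag{13}
$$

By (12) and (13), $P$ is the unique minimizer $P_\star$, and $v_r=F(M)$.

**Part (i).** The matrix $\widehat M=\frac1B\sum_b\widehat g_bx_b^\top$ has mean $M$ and expected rank at most $r$. Every square matrix satisfies $|\operatorname{Tr}\widehat M|\le(\operatorname{rank}\widehat M)^{1/2}\|\widehat M\|_F$. Taking expectations and applying Cauchy–Schwarz gives $(\operatorname{Tr}M)^2\le r\,\mathbb E\|\widehat M\|_F^2$. Hence

$$
\mathbb E\|\widehat M-M\|_F^2\ge F(M)=v_r .
$$

**Part (ii).** Let $D^+$ be the pseudoinverse of $D$. Checking each eigenvalue of $P$ in $(0,1]$ shows that $Q^{1/2}=(D^+)^{1/2}(I-P)$. Thus $Q^{1/2}g_b=a_b(D^+)^{1/2}x_b$.

Take any vectors $y_b$ of norm at most one. Let $Z$ have columns $\sqrt{a_b/B}\,(D^+)^{1/2}x_b$, and let $Y$ have columns $\sqrt{a_b/B}\,y_b$. By (11), $ZZ^\top\preceq\tau I$. Also $\|Y\|_F^2\le\mu(P)$. Therefore

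$$
\Big\|\frac1B\sum_bQ^{1/2}g_by_b^\top\Big\|_F^2=\|ZY^\top\|_F^2\le\tau\mu(P)=v_r .
$$

Proposition 3.2 gives $\mathcal W(R_P)\le v_r$ and $\mathcal V(R_P)\le\kappa(s_\star)v_r$. Part (i) turns the first inequality into an equality. $\square$

### A.2 Proof of Section 5

#### Proof of Proposition 5.1

Taking $x_b=g_b$ shows that $I/n\in\mathcal Z$, so $v_r\ge F(I/n)=1/r-1/n$. The matrix $P=\frac rnI$ attains this value in (1). This proves the first claim.

For the batch $\{\pm n^{-1/2}\}^n$, assign to the sample $g$ the map

$$
A_gu=\frac{g\,u_\perp^\top+u_\perp g^\top}{\sqrt2},\qquad u_\perp=u-\langle g,u\rangle g .
$$

It satisfies $\|A_gu\|_F=\|u_\perp\|\le\|u\|$.

Let $S=(R+R^\top)/2$. Write $S^\circ$ for its traceless part and $S^{\rm off}$ for its off-diagonal part. The batch average of $gg^\top$ is $I/n$, and that of $(g^\top Sg)\,gg^\top$ is $\big((\operatorname{Tr}S)I+2S^{\rm off}\big)/n^2$. Since $A_gg=0$, the error equals

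$$
\frac1B\sum_gA_gRg=\frac{\sqrt2}n\Big(S^\circ-\frac2nS^{\rm off}\Big).
$$

Because $\|S^{\rm off}\|_F\le\|S^\circ\|_F$, its squared norm is at least $2n^{-2}(1-2/n)^2\|S^\circ\|_F^2$.

Let $\Pi_R$ be the orthogonal projection onto the range of $R$. Then $\operatorname{Tr}R=\langle\Pi_R,S\rangle$, so $\|S\|_F^2\ge(\operatorname{Tr}R)^2/r$. It follows that

$$
\|S^\circ\|_F^2\ge(1/r-1/n)(\operatorname{Tr}R)^2 .
$$

Finally, $\mathbb E(\operatorname{Tr}R)^2\ge n^2$ because $\mathbb ER=I$. Hence $\mathcal V(R)\ge2(1-2/n)^2v_r$. $\square$
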